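Claude

*Autonomous unpublished manuscript*

Research Article

# Sharp Doubly Exponential Sensitivity of a Neural Network for Sparse Reconstruction

We determine how fast two solutions of the smoothing projection neural network of Li, Liu, and Zhu can separate. The network solves convex $l_2$–$l_1$ problems with smoothing parameter $e^{-t}$, and its original analysis asserts that two solutions never move farther apart than they start. For every large integer $T$, we construct a problem on the unit cube of dimension $O(T^2)$, with matrices of bounded norm, and two initial points at distance at most $\exp(-e^T/15000)$ whose solutions differ by at least $1/4$ in one coordinate for all $t\ge T$. This matches the Gronwall upper bound up to the constant multiplying $e^T$. The same construction carries out $N$ steps of a fixed Turing machine in time $2\ln N+O(1)$. Hence, for $c<1/2$, no multitape Turing machine can always approximate a coordinate of the state at time $T$ to within $1/10$ in time $e^{cT}$ times a polynomial in the input length. These are worst-case results: the regularization matrices are built for the purpose and depend on $T$.

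## 1. Introduction

In sparse reconstruction, one seeks a signal $x\in\mathbb R^n$ that explains a noisy observation $b$ of $Ax$ and for which $Dx$ has few nonzero entries. A standard convex model, which contains the Lasso [1], is

$$\min\ f(x)=\|Ax-b\|^2+\lambda\|Dx\|_1\quad\text{s.t. } x\in\Omega, \tag{1}$$

where $\lambda>0$, the matrix $D$ has rows $d_1^\top,\dots,d_m^\top$, and $\Omega$ is closed and convex. In image restoration, $\Omega$ is often the unit cube.

A neural network solves such a problem by a differential equation that is meant to be realized in a circuit. In [2], Li, Liu, and Zhu replaced $f$ by

$$f_\mu(x)=\|Ax-b\|^2+\lambda\sum_{i=1}^m\varphi(d_i^\top x,\mu),\qquad 
\varphi(y,\mu)=\begin{cases}|y|,&|y|\ge\mu,\\ \dfrac{y^2}{2\mu}+\dfrac\mu2,&|y|<\mu,\end{cases} \tag{2}$$

and proposed the network

$$\dot x(t)=-x(t)+P_\Omega\big[x(t)-\nabla f_{\mu(t)}(x(t))\big],\qquad \mu(t)=e^{-t},\quad x(0)\in\Omega. \tag{3}$$

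A circuit cannot be started from an exactly prescribed state, and (1) may have many optimal solutions. It therefore matters how the output depends on the initial point. Inequality (29) of [2] asserts that two solutions satisfy

$$\|x(t)-\tilde x(t)\|\le\|x(0)-\tilde x(0)\|. \tag{4}$$

Its derivation uses identity (24) of [2], which holds for an affine set $\Omega$ but not for a cube. Gronwall's inequality gives only

$$\|x(t)-\tilde x(t)\|\le\exp\big(2\|A\|^2t+\lambda\|D\|^2e^t\big)\,\|x(0)-\tilde x(0)\|. \tag{5}$$

Estimate (5) ignores the convexity of $f$, and known results suggest that much more should be true. In [3], Centorrino et al. proved nonexpansiveness in a weighted norm for firing-rate networks with symmetric weight matrix $W\preceq I$. This covers (3) on a cube when $D=0$. In [4], Davydov et al. proved contraction of proximal gradient dynamics for strongly convex objectives and small step sizes. In [5], Gokhale et al. gave sharp matrix inequality conditions for contraction of networks with one layer of activations. These results do not cover (3), which has two nested nonlinearities and an unbounded gain. In the other direction, contraction can fail for convex objectives under Runge–Kutta discretization [6] and in non-Euclidean norms [7]. We know of no earlier lower bound of the order in (5) for a convex projection network.

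Sensitivity is also related to computational power. In [8], Šíma and Orponen showed that continuous-time symmetric Hopfield networks can simulate polynomial-space computations. Their energies are nonconvex, and a long computation takes a long time. For convex problems, predicting the simplex method [9] or online gradient descent [10] is PSPACE-hard, again through exponentially long runs. General differential equations can be accelerated by rescaling time, at the price of large velocities; see [11]. On the unit cube, however, every coordinate of (3) has speed at most one.

In this paper, we show that (5) is sharp up to the constant multiplying $e^t$, even on the unit cube with $\lambda=1$ and bounded $\|A\|$ and $\|D\|$ (Theorem 10). Thus, when the dimension may grow, the least time in which an initial error $\delta$ can become $1/4$ is $\ln\ln(1/\delta)+O(1)$. The error persists in the limit. We also show that (3) can iterate a fixed piecewise affine map $N$ times by time $2\ln N+O(1)$ (Theorem 11). This gives an unconditional exponential lower bound for predicting its state (Corollary 12).

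The construction uses a special feature of (3): the parameter $\mu(t)$ decays at exactly the rate of the leak term $-x$. It also borrows several ideas. The oscillator is a dynamical version of the Klee–Minty cube [12]; see [13] for exponentially long Lasso paths. Separating a clock from the circuit it drives by a hierarchy of scales follows [8], and alternating between computing and copying follows Branicky [14].

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $P_\Omega$ for the Euclidean projection, and $y_+=\max\{y,0\}$. We put $\sigma(y)=\min\{y_+,2\}$ and $\psi(y)=\int_0^y\sigma$. A dot denotes $d/dt$, and a prime denotes $d/d\tau$, where $\tau=e^t$.

## 2. Preliminary Results

We first record that (3) does solve (1). The Lyapunov function below is adapted from the work of Antipin [15] and Bolte [16].

**Proposition 1.** *Let $\Omega$ be compact and convex. For each initial point in $\Omega$, (3) has a unique solution. It stays in $\Omega$ and converges to an optimal solution of (1). Any two such solutions satisfy (5).*

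*Proof.* The projection is nonexpansive, and $\nabla f_{\mu(t)}$ has Lipschitz constant $2\|A\|^2+\lambda\|D\|^2e^t$. This gives existence, uniqueness, and (5). By variation of constants, $x(t)$ is an average of points of $\Omega$.

Let $x^*$ be optimal and $g=\nabla f_{\mu(t)}(x(t))$. The projection inequality gives $\langle g+\dot x,\ x+\dot x-x^*\rangle\le0$. Moreover, $f_\mu$ is convex, is nondecreasing in $\mu$, and satisfies $f\le f_\mu\le f+\lambda m\mu/2$. Hence the nonnegative function

$$W=f_\mu(x)-f(x^*)+\tfrac12\|x-x^*\|^2+\tfrac12\lambda m\mu$$

satisfies $\dot W\le-\langle g,x-x^*\rangle-\lambda m\mu/2\le f(x^*)-f(x)$. So $f(x(t))-f(x^*)$ is integrable, and some cluster point is optimal. With this cluster point as $x^*$, the function $W$ decreases to zero. ∎

It is convenient to work with one-sided penalties and boxes of different sizes.

*Definition 2.* A *hinge system* has variables $x_i\in[0,R_i]$, where the $R_i$ are positive integers. Each variable is *fast* or *slow*, and fast variables have $R_i=1$. The system has a constant force $c$ and finitely many *hinges*

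$$L_j(t,x)=e^t\big(\langle\omega_j,x\rangle+\beta_j\big)+\gamma_j.$$

With the total force $G=c-\sum_j\sigma(L_j)\,\omega_j$, its equations are

$$\dot x_i=-x_i+P_{[0,1]}(G_i)\quad\text{(fast)},\qquad \dot x_i=-x_i+P_{[0,R_i]}(x_i+G_i)\quad\text{(slow)}. \tag{6}$$

A hinge is *slack* if $L_j\le0$ and *saturated* if $L_j\ge2$.

**Proposition 3.** *Suppose that all $|c_i|$, all $|\gamma_j|$, and all absolute row and column sums of $(\omega_{ji})$ are at most a positive integer $C$. Then there is an instance of (1) with $\lambda=1$, $\Omega=[0,1]^n$, and*

$$\|A\|\le1,\qquad \|D\|,\ \|b\|_\infty=O(C),\qquad m,n=O\Big(\sum_iR_i^2+\sum_j(1+\beta_j^2)\Big),$$

*together with an affine isometry that maps solutions of (6) to solutions of (3). Each variable with $R_i=1$ becomes a single coordinate. Rational data give rational data.*

*Proof.* We first realize (6) on a box. For each hinge, add variables $\zeta_j\in[0,B_j]$ and $\mu_j\in[0,1]$, where $B_j=\lceil|\beta_j|\rceil+1$. For each original variable, add $\chi_i\in[0,R_i]$. Start all added variables at their upper bounds. Put $\hat c_i=c_i-\sum_j\omega_{ji}$, and let the rows of $D$ be the linear forms

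$$\langle\omega_j,x\rangle+\frac{\beta_j}{B_j}\zeta_j+(\gamma_j-1)\mu_j,\qquad -\hat c_ix_i+(2C+1)\chi_i. \tag{7}$$

Their absolute row and column sums are $O(C)$, so $\|D\|=O(C)$.

The data term is a sum of terms $\frac12(v-\hat b)^2$, one for each fast or added variable $v$. Take $\hat b=0$ for fast variables and $\hat b=-(2C+1)$ for $\mu_j$. For $\zeta_j$ and $\chi_i$, take the upper bound plus $2C+1$. Each added variable occurs in one row of (7), with coefficient at most $2C+1$ in absolute value. Its projection in (3) is therefore constant, and

$$\zeta_j(t)=B_j,\qquad \chi_i(t)=R_i,\qquad \mu_j(t)=e^{-t}.$$

Since $\partial_y\varphi(y,e^{-t})=\sigma(e^ty+1)-1$, a row of the first kind exerts the force $-(\sigma(L_j)-1)\omega_j$ on $x$. A row of the second kind has value at least one, so it exerts the force $\hat c_i$ on $x_i$. These forces sum to $G$. For a fast variable, the data term cancels $x_i$ inside the projection. This gives (6).

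Now replace each variable $v\in[0,R]$ by $R^2$ coordinates equal to $v/R$. This is a linear isometry $E$ with $P_{\rm cube}E=EP_{\rm box}$. Replace $D$ by $DE^\top$. If $v$ has a data term, give each of its copies a data term centered at $\hat b/R$. Then $E$ maps solutions to solutions. Finally, each data term is represented by two equal rows of $A$, each with a single entry $1/2$. The stated bounds follow. ∎

We will repeatedly use three consequences of (6) for a slow variable:

$$\dot x_i\ge-x_i;\qquad G_i\le0\ \Rightarrow\ \dot x_i\le0;\qquad G_i\ge0\ \Rightarrow\ \dot x_i=\min\{G_i,R_i-x_i\}. \tag{8}$$

To describe the fast variables, put $y=e^tx$. The hinges are affine in $(\tau,y)$, and $G=-\nabla_yH$ for $H=\sum_j\psi(L_j)-\langle c,y\rangle$. A fast variable satisfies $y_i'=P_{[0,1]}(G_i)$. In particular, $y_i$ is exactly constant under a negative force.

*Definition 4.* A *signed variable of amplitude $\rho>0$* is a pair of fast variables $x^+,x^-$, described by

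$$v=(y^+-y^-)/\rho,\qquad \hat v=(y^++y^-)/\rho.$$

An initial value $v\in[0,1]$ means $x^+(0)=\rho v$ and $x^-(0)=0$. The *drive* is $\Phi=-\rho^{-2}\partial_vH$, and the *friction* is $\Gamma=\rho^{-2}\partial_{\hat v}H$.

The forces on $x^\pm$ are $\rho(\pm\Phi-\Gamma)$. Hence, whenever $\Gamma\ge0$ and $\rho|\Phi|\le1$,

$$v'=\operatorname{sign}(\Phi)\,(|\Phi|-\Gamma)_+,\qquad \hat v'=|v'|. \tag{9}$$

Next, we specify the computations that the network will perform.

*Definition 5.* Let $\kappa(y)=\min\{y,(y+1)/2\}$ and $1\le p<q$. A *program* has registers $w_1,\dots,w_q$ and instructions

$$w_j\leftarrow\kappa(\ell_j(w)),\qquad j=1,\dots,q,$$

where each $\ell_j$ is rational and affine. For $j\le p$, it depends only on $w_{p+1},\dots,w_q$. For $j>p$, it depends only on $w_1,\dots,w_{j-1}$.

By a *ReLU map* we mean a finite composition of rational affine maps and coordinatewise positive parts.

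**Proposition 6** (see [17]). *For every multitape Turing machine, there are a ReLU map $F:[0,1]^p\to[0,1]^p$ and a polynomial-time encoding of inputs as rational points $\xi$ with the following property. The first coordinate of the iterate $F^N(\xi)$ is $1$ if the machine accepts within $N$ steps, and is $0$ for all $N$ if it never accepts.*

In this standard construction, the tapes are binary stacks, and a stack $(b_1,b_2,\dots)$ is stored as $\sum_i(2b_i+1)4^{-i}$. The first coordinate indicates an absorbing accepting state. Any constant slowdown is removed by replacing $F$ with an iterate.

## 3. Theoretical Results

Fix a program and an integer $B\ge2$, which will bound the registers. Let $T,k,S$ be positive integers with

$$180(q+1)2^kS\le e^T, \tag{10}$$

so that $k\le2T$. Put

$$N=2^{k-1},\qquad K=4^T,\qquad \varepsilon=1/K,\qquad \eta=\varepsilon^{2k+3},\qquad J=4T(k+2).$$

Throughout the construction, $T$ is sufficiently large. The threshold for $T$ and the constants in $O(\cdot)$ depend only on the program and $B$.

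Our hinge system has three parts. An oscillator moves a pointer $u$ back and forth $N$ times. The registers execute instruction $j$ whenever $u$ passes $10j$. Both parts work at very small amplitudes, so that each variable hardly disturbs the one that drives it. An amplifier then raises the result to size $1/4$ during $T\le t\le T+1$.

*The oscillator.* Define

$$\nu_k=\frac1{20(q+1)S},\qquad \nu_{i-1}=\frac{k}{k+1}\cdot\frac{\nu_i}{2(1+2\nu_i)}\quad(1\le i\le k). \tag{11}$$

Since $\sum_i\nu_i\le2\nu_k\le1/30$, we have $1/\nu_0\le e^{16/15}2^k/\nu_k$. By (10),

$$\tau_*:=1+1/\nu_0\le e^T/3. \tag{12}$$

Let $z_0=1-\nu_0(\tau-1)$. For $1\le i\le k$, let $z_i$ be a signed variable of amplitude $\varepsilon^i$ with initial value $1$. Introduce the two hinges

$$\varepsilon^i\delta_i^\pm,\qquad\text{where }\ \delta_i^\pm=\pm(1+2\nu_i)(2z_{i-1}-1)-z_i, \tag{13}$$

and the constant forces that add $\varepsilon^{2i}\nu_iz_i$ to $H$. The pointer is $u=10(q+1)(1-z_k)$.

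*The registers.* Each $w_j$ is a signed variable of amplitude $\eta$ with initial value in $[0,1]$. Put $g_j=10j+5-u$ for $j\le p$, and $g_j=u-10j+5$ for $j>p$. For each $j$, introduce six hinges:

$$\begin{aligned}
&\text{brakes:}&&\eta\big[K(\pm(u-10j)-2)+\hat w_j\big],\\
&\text{links:}&&\eta\big[Kg_j\pm(w_j-\ell_j(w))\big],\\
&\text{caps:}&&\eta(w_j-1)\quad\text{(two copies)}.
\end{aligned} \tag{14}$$

*The amplifier.* Let $V=10^5$. Introduce slow variables $a_0,\dots,a_J\in[0,100]$, a slow clock $s\in[0,V(T+2)]$, and a slow output $o\in[0,1]$. All start at zero. The clock receives the constant force $V$. Put

$$r_j=2^{j-J}\ \ (0\le j\le J),\qquad h_j=(J+1-j)^{-2}\ \ (1\le j\le J),\qquad h_{J+1}=1,$$

and let $s_1=VT$ and $s_{j+1}=s_j+Vh_j/10$. Note that $r_0=\eta\varepsilon$. Choose an integer $\hat\tau$ with $|\hat\tau-e^T|\le1$, and put $\theta(\tau)=\frac12+2B(1-\tau/\hat\tau)$. The remaining hinges, with $1\le j\le J$, are

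$$\begin{aligned}
&\text{readout:}&&\eta(w_1-\theta(\tau))-e^ta_0,\\
&\text{push }j\text{:}&&e^t\big[h_j(s-s_j)-10r_ja_j/h_j\big],\\
&\text{inhibition }j\text{:}&&e^t\big[100a_{j-1}+25a_j-50r_j\big],\\
&\text{stop:}&&e^t\big[s-s_{J+1}+10(a_J-1)\big],\\
&\text{latch:}&&e^t\big[a_J-\tfrac12-\tfrac12o\big].
\end{aligned} \tag{15}$$

For integers $i\ge1$, we have $2^{1-i}i^2\le9/4$ and $4^{1-i}i^6\le64$. Together with $J=O(T^2)$, this gives

$$r_j/h_j\le9/4,\qquad r_j^2/h_j^3\le64,\qquad e^Th_j^2\ge1\qquad(1\le j\le J). \tag{16}$$

All expressions (13)–(15) have the form required in Definition 2, with bounded $\omega_{ji}$ and $\gamma_j$. Each involves $O(1)$ variables. Each variable except $s$ occurs in $O(1)$ hinges, and the coefficients of $s$ sum to less than $3$. The bias $\beta$ is $O(Th_j)$ for push $j$, is $O(T)$ for the stop, and is $O(1)$ otherwise. Proposition 3 therefore gives an instance of (1) with

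$$\lambda=1,\quad\Omega=[0,1]^n,\quad m,n=O(T^2),\quad\|A\|\le1,\quad\|D\|,\ \|b\|_\infty=O(1). \tag{17}$$

Its data are rational and computable in time polynomial in $T$. We order the coordinates so that $x_n=o$.

We now analyze the three parts in turn.

**Lemma 7.** *The pointer has the following properties:*

- *(i) $|u'|\le1/S$ for all $\tau\ge1$, and $u\le0$ for $\tau\ge\tau_*$;*
- *(ii) on $[1,\tau_*]$, it makes at least $N$ successive round trips from a value at most $0$ to a value at least $10(q+1)$ and back;*
- *(iii) on $[1,\tau_*]$, we have $|u-\bar u|\le k/S$, where $\bar u$ is the triangular wave making exactly $N$ round trips from $0$ to $10(q+1)$ and back.*

*Proof.* Put $\pi_i=(\delta_i^+)_++(\delta_i^-)_+$. We claim that, at all times,

$$\max\{\delta_i^+,\delta_i^-\}\ge0,\qquad \pi_i\le2\nu_i\qquad(1\le i\le k). \tag{18}$$

This holds initially. Consider any time at which it holds. The variable $z_i$ has no friction, and its own hinges and constant force contribute $\pi_i-\nu_i$ to its drive. For $i<k$, the hinges of level $i+1$ contribute $O(\varepsilon^2)$. For $i=k$, the hinges (14) contribute $O(\varepsilon^{-2k}\eta K)=O(\varepsilon^2)$, whatever the register values, because $\sigma\le2$. By (9),

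$$|z_i'-(\pi_i-\nu_i)|\le\varepsilon,\qquad |z_i'|\le\nu_i+\varepsilon. \tag{19}$$

The second inequality also holds for $i=0$. By (11), and since $\nu_i\ge e^{-T}$ by (12),

$$2(1+2\nu_i)|z_{i-1}'|\le\frac{k}{k+1}\nu_i+3\varepsilon<\nu_i-\varepsilon.$$

If $\pi_i=2\nu_i$, then $z_i'\ge\nu_i-\varepsilon$, so both $\delta_i^\pm$ have negative derivatives. If $\max\{\delta_i^+,\delta_i^-\}=0$, then $z_i'\le-\nu_i+\varepsilon$, so both have positive derivatives. Thus (18) continues to hold for a short time. Since it is a closed condition, the claim follows. The speed bound in (i) now follows from (19).

From (18), we obtain

$$0\le(1+2\nu_i)|2z_{i-1}-1|-z_i\le2\nu_i. \tag{20}$$

Hence $z_i\ge1$ whenever $z_{i-1}\notin(0,1)$, and $z_i\le0$ whenever $z_{i-1}=1/2$. Since $z_0\le0$ for $\tau\ge\tau_*$, this completes (i). It also shows that each passage of $z_{i-1}$ across $[0,1]$ produces two passages of $z_i$. Induction gives (ii).

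For (iii), put $\bar z_0=z_0$ and $\bar z_i=|2\bar z_{i-1}-1|$, so that $\bar u=10(q+1)(1-\bar z_k)$. Let $E_i=\max_{[1,\tau_*]}|z_i-\bar z_i|$. Since $0\le\bar z_i\le1$, (20) and (11) give

$$E_i\le2(1+2\nu_i)E_{i-1}+2\nu_i\le\frac{\nu_i}{\nu_{i-1}}E_{i-1}+2\nu_i.$$

Thus $E_k\le2k\nu_k$, which is (iii). ∎

**Lemma 8.** *Suppose that $\|w\|_\infty\le B$ on $[1,\bar\tau]$, where $\bar\tau\le e^{T+1}$. Put $\Delta_j=\kappa(\ell_j(w))-w_j$. On this interval, the following hold:*

- *(i) $w_j'=0$ whenever $|u-10j|\ge3$;*
- *(ii) $w_j'$ is zero or has the sign of $\Delta_j$;*
- *(iii) while $u$ crosses $[10j-1,10j+1]$ from one endpoint to the other, $|\Delta_j|$ is multiplied by at most $e^{-4S}$.*

*Proof.* Since $\sigma$ is $1$-Lipschitz,

$$|\sigma(\eta(Kg_i+r))-\sigma(\eta(Kg_i-r))|\le2\eta|r|.$$

So each pair of links contributes $O(1)$ to each register's drive. The same is true of the caps and of the readout, whose contribution has size at most $(w_1-\theta)_+$. The friction comes only from the brakes and is nonnegative. Therefore (9) applies, and $\hat w_j\le1+O(e^T)<K$. Since also $|u|\le e^{T+1}$, all hinges in (14) have size $O(\eta K^2)<2$. On them, $\sigma$ is simply the positive part.

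If $|u-10j|\ge3$, the friction of $w_j$ is at least $K$, which exceeds the drive. This proves (i).

Suppose that $|u-10j|<3$. Then $\tau<\tau_*$ by Lemma 7. By (12), $\theta>B$, so the readout is slack. We have $g_j\ge2$, so both links of instruction $j$ are positive. If another form $\ell_i$ involves $w_j$, then either $i\le p<j$ or $i>\max\{p,j\}$. In both cases $g_i\le-2$, and both links of instruction $i$ are slack. The drive of $w_j$ is therefore exactly

$$\Phi_j=2(\ell_j(w)-w_j)-2(w_j-1)_+. \tag{21}$$

As a function of $w_j$, it vanishes at $\kappa(\ell_j(w))$ and has slope at most $-2$. This proves (ii).

If $|u-10j|\le1$, both brakes of $w_j$ are slack, since $\hat w_j<K$. Thus $w_j'=\Phi_j$, while the other registers are constant. A crossing lasts at least $2S$ in the variable $\tau$, which gives (iii). ∎

**Lemma 9.** *Suppose that $\|w\|_\infty<B$ on $[1,\tau_*]$. If $w_1(\tau_*)\le1/4$, then $o(t)=0$ for all $t\ge0$. If $w_1(\tau_*)\ge3/4$, then $o(t)\ge1/4$ for all $t\ge T+1$.*

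*Proof.* By Lemmas 7(i) and 8(i), the registers are constant for $\tau_*\le\tau\le e^{T+1}$.

The force on $s$ lies in $[V-6,V]$. Hence $s$ is nondecreasing, and $\dot s\in[V-6,V]$ until it reaches $s_{J+2}$. Let $t_j$ be the time at which $s=s_j$. For $j\ge1$, the only positive force on $a_j$ is from push $j$. It is at most $20r_j/h_j$ and vanishes before $t_j$, so $a_j=0$ on $[0,t_j]$. In particular, no hinge acts on the clock before $t_1$. Thus

$$t_1=T,\qquad t_{j+1}-t_j\le0.101h_j,\qquad t_{J+1}\le T+0.17. \tag{22}$$

Write $\alpha_j=a_j/r_j$. Inhibition $j$ then equals $25e^tr_j(2\alpha_{j-1}+\alpha_j-2)$. Call stage $j$ *high* if $\alpha_j(t_{j+1})\ge1$, and *low* if $\alpha_j\le1/2$ on $[0,t_{j+2}]$.

First consider stage $0$. The readout is slack for $\tau\le\tau_*$. By (22), $t_2-T=O(J^{-2})$, so $\theta>1/4$ up to time $t_2$. If $w_1(\tau_*)\le1/4$, then $a_0=0$ on $[0,t_2]$, and stage $0$ is low.

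If instead $w_1(\tau_*)\ge3/4$, then $w_1-\theta\ge1/5$ for $e^T-1\le\tau\le e^T$. This interval has length at least $e^{-T}$ in $t$. On it, whenever $a_0\le r_0$, inhibition $1$ is slack and

$$\dot a_0\ge\eta/5-e^Tr_0\ge\eta/10.$$

Since $\eta e^{-T}/10\ge r_0$, stage $0$ is high.

Next, suppose that stage $j-1$ is high. By (8) and (22), $\alpha_{j-1}\ge e^{-0.21}\ge0.79$ on $[t_j,t_{j+2}]$. Whenever $\alpha_j\ge1/2$ on this interval, inhibition $j$ is at least $2e^tr_j$. By (16), the force on $a_j$ is then at most

$$20r_j/h_j-50\min\{1,e^tr_j\}\le0.$$

Since $a_j(t_j)=0$, stage $j$ is low.

Now suppose that stage $j-1$ is low. Consider the part of $[t_j,t_{j+1}]$ on which $s\ge s_j+Vh_j/100$. Its length is at least $0.09h_j$. Whenever $\alpha_j\le1$ there, inhibition $j$ is slack. So is inhibition $j+1$ if $j<J$, and so is the stop if $j=J$. By (16), push $j$ is at least

$$e^t\big(1000h_j^2-10r_j^2/h_j\big)\ge360e^th_j^2\ge2.$$

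The only other force on $a_j$ comes from the latch when $j=J$, and it has size at most $2$. Thus $\dot\alpha_j\ge18/h_j$ whenever $\alpha_j\le1$ on this interval. Hence stage $j$ is high.

Since $J$ is even, stage $J$ has the same type as stage $0$. Suppose it is low. After $t_{J+2}$, the stop is saturated and exerts the force $-20$ on $a_J$, while push $J$ exerts at most $20$. So $a_J\le1/2$ forever, the latch is always slack, and $o\equiv0$.

Suppose stage $J$ is high. By (8), $a_J\ge2/3$ on $[t_{J+1},t_{J+1}+1/3]$. Whenever $o\le1/4$ there, the latch is at least $e^t/24\ge2$, so $\dot o=1-o\ge3/4$. Thus $o$ reaches $1/4$ before time $T+1$. Its force is never negative, so it does not decrease afterwards. ∎

We can now prove the main result.

**Theorem 10.** *For every sufficiently large integer $T$, there is a rational instance of (1) satisfying (17), with absolute constants, for which two solutions of (3) satisfy*

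$$\|x(0)-\tilde x(0)\|\le\exp(-e^T/15000),$$

$$\tilde x_n(t)=0\quad(t\ge0),\qquad x_n(t)\ge1/4\quad(t\ge T).$$

*In particular, they converge to optimal solutions with different supports, at distance at least $1/4$ from each other.*

*Proof.* Use the program

$$w_1\leftarrow\kappa(w_2),\qquad w_2\leftarrow\kappa(2w_1),$$

with $p=1$, $q=2$, $B=3$, and $S=1$. Apply the construction with $T-1$ in place of $T$ and with the largest $k$ allowed by (10). Then $N>e^{T-1}/2160$. Start both registers at $\xi\in[0,1]$. Initially,

$$0\le w_1\le\kappa(w_2),\qquad 0\le w_2\le\kappa(2w_1). \tag{23}$$

As long as $\|w\|_\infty\le3$, Lemmas 7(i) and 8 divide $[1,\tau_*]$ into finitely many intervals on each of which at most one register moves. That register moves toward its constant target without passing it. Since $\kappa$ is increasing, (23) persists and both registers are nondecreasing. But (23) implies $w_1\le3/2$ and $w_2\le2$. The bound $3$ is therefore never reached, and these conclusions hold on all of $[1,\tau_*]$.

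If $\xi=0$, both targets are zero and $w\equiv0$. Let $\tilde x$ be the corresponding solution of (3).

Now take $\xi=(2/3)^N$, and let $x$ be the corresponding solution. Each round trip of $u$ contains a crossing of $[19,21]$ followed by a crossing of $[9,11]$. By Lemma 8(iii), the first leaves $w_2\ge0.9\min\{2w_1,1\}$, and the second leaves $w_1\ge0.9\min\{w_2,1\}$. So a round trip raises a value $w_1$ to at least $\min\{3w_1/2,3/4\}$. By Lemma 7(ii), $w_1(\tau_*)\ge3/4$.

Lemma 9 gives the assertions about $x_n$ and $\tilde x_n$. The initial distance is

$$\sqrt2\,\eta\,(2/3)^N\le\exp\Big(-\frac{\ln(3/2)}{2160\,e}\,e^T\Big)\le\exp(-e^T/15000).$$

The last statement follows from Proposition 1. ∎

With a slower pointer, the instructions are executed accurately enough to follow the orbit of any ReLU map.

**Theorem 11.** *Fix a ReLU map $F:[0,1]^p\to[0,1]^p$. For every sufficiently large power of two $N$, there are an integer $T=2\ln N+O(1)$, a rational instance satisfying (17), and a rational affine map $\xi\mapsto x(0)$ from $[0,1]^p$ into $\Omega$ such that the following hold:*

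- *(i) if the first coordinate of $F^N(\xi)$ is $0$, then $x_n(t)=0$ for all $t\ge0$;*
- *(ii) if it is $1$, then $x_n(t)\ge1/4$ for all $t\ge T+1$.*

*These objects are computable in time polynomial in $\ln N$. All implied constants depend only on $F$.*

*Proof.* Since $y_+=2(y+1-\kappa(y+1))$, we can choose instructions $p+1,\dots,q$ that compute $F(w_1,\dots,w_p)$ and store it in the last $p$ registers. For $j\le p$, put $\ell_j(w)=w_{q-p+j}$. Storing and copying are exact because $\kappa$ is the identity on $[0,1]$. Start the last $p$ registers at $\xi$ and the others at zero.

Consider exact execution in the order $1,\dots,q,q,\dots,1$. The forward pass copies the stored point and evaluates $F$. In the backward pass, instructions $q,\dots,p+1$ change nothing, and instructions $p,\dots,1$ copy the new point. After $N$ rounds, the first $p$ registers hold $F^N(\xi)$. All values in this execution are bounded in absolute value by a positive integer $B_0$ depending only on $F$. Put $B=B_0+1$.

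Let $\Lambda\ge2$ be a common Lipschitz constant of the $\ell_j$ in the maximum norm, and fix an integer $M\ge q\ln\Lambda$. Take $2^{k-1}=N$ and $S=MN$. Then (10) holds for an integer $T=2\ln N+O(1)$.

Since $S\ge k$, Lemma 7(iii) gives $|u-\bar u|\le1$. While $\bar u$ passes through $[10j-5,10j+5]$, only $w_j$ can move, and $u$ crosses $[10j-1,10j+1]$. No register moves outside these passages. There are $2qN$ passages, in the order of the exact execution.

As long as $\|w\|_\infty\le B$, Lemma 8 shows that each passage executes its instruction with error at most $Ce^{-4S}$, where $C$ depends only on $F$. The accumulated error $E_l$ after $l$ passages satisfies $E_0=0$ and $E_{l+1}\le\Lambda E_l+Ce^{-4S}$. Hence, for large $N$,

$$E_l\le C\Lambda^le^{-4S}\le Ce^{-2S}\le1/4\qquad(0\le l\le2qN).$$

The same bound holds for the error in each target. During a passage, the moving register lies between its old value and its target. Thus $\|w\|_\infty\le B_0+1/4<B$, and the argument continues to $\tau_*$. Lemma 9 now proves (i) and (ii). ∎

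**Corollary 12.** *There is a constant $C$ for which the following problem is EXPTIME-hard. The input is a rational instance of (1) with $\lambda=1$, $\Omega=[0,1]^n$, and $\|A\|,\|D\|,\|b\|_\infty\le C$, a rational initial point, and an integer $T$ in unary. The task is to approximate $x_n(T)$ to within $1/10$. Moreover, for $c<1/2$, no multitape Turing machine solves this problem in time $e^{cT}$ times a polynomial in the input length.*

*Proof.* An approximation to within $1/10$ distinguishes the two cases of Theorem 11. Apply that theorem and Proposition 6 to a fixed machine for an EXPTIME-complete language. Since $\ln N$ is polynomial in the input length, this is a polynomial-time reduction.

The time hierarchy theorem for multitape machines [18] gives a language that is decidable in time $O(2^l)$ on inputs of length $l$, but not in time $O(2^l/l^2)$. For this language, take $N=O(2^l)$. The resulting instance has length polynomial in $l$ and is evaluated at a time at most $2l\ln2+O(1)$. The supposed algorithm would decide the language in time $2^{2cl}l^{O(1)}$, a contradiction. Take $C$ large enough for both machines. ∎

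## 4. Examples

We give two analytic examples. We report no numerical simulations, since the perturbations in Theorem 10 lie far below ordinary machine precision.

*Example 1.* Theorem 10 needs both the constraint and the regularization term. If $\Omega=\mathbb R^n$, then (3) reads $\dot x=-\nabla f_{\mu(t)}(x)$, and (4) follows from monotonicity of the gradient. If instead $D=0$, put $Q=2A^\top A$ and $v=x-\tilde x$. The projection inequality gives $\langle\dot v+Qv,\ v+\dot v\rangle\le0$, so $\langle v,(I+Q)v\rangle$ is nonincreasing. Errors then grow by a factor of at most $(1+2\|A\|^2)^{1/2}$, in agreement with [3].

*Example 2.* The sensitivity need not be confined to one threshold. Apply Theorem 11 to $F(\xi)=|2\xi-1|$. For $0\le l\le2^N$, the value $F^N(l2^{-N})$ is $1$ when $l$ is even and $0$ when $l$ is odd. So, along one segment of initial points, the last coordinate of the reconstructed signal alternates at least $2^N$ times between zero and a value of at least $1/4$. All these alternations are present by time $2\ln N+O(1)$.

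## 5. Conclusion

On the unit cube, network (3) always converges to an optimal solution, but which one it reaches can depend on the initial point with doubly exponential sensitivity. For bounded matrix norms and dimension $O(T^2)$, the worst-case amplification by time $T$ is $\exp(\Theta(e^T))$. Convexity therefore does not improve the order of the Gronwall estimate. The same mechanism makes prediction to constant accuracy require exponential time. We have not determined the worst case in a fixed dimension or for the difference operators used in image restoration, and we do not claim that the exponent $1/2$ in Corollary 12 is optimal.
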